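# Extremal Shapes for the Maximum Likelihood Estimation of a Convex Support Known up to Homothety

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Consider a uniform sample of size $n$ from a convex body $K\subset\mathbb R^k$ whose shape is known but whose position and size are not. The maximum likelihood estimator of $K$ is a smallest homothet of $K$ containing the sample. As $n\to\infty$, its relative volume defect, multiplied by $n$, converges in distribution to a random variable $T_K$. We ask which shapes make $T_K$ small and which make it large. We prove that the infimum of $ET_K$ over all convex bodies is asymptotic to $\sqrt{\pi k/2}$ as $k\to\infty$, and that the cube attains it asymptotically. The maximum equals $k+1$ in every dimension and is attained only by simplices.*

**Keywords:** *support estimation, cone-volume measure, Poisson zero cell, birthday problem*

## 1 Introduction and main results

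Let $K\subset\mathbb R^k$ be a convex body, let $Z,Z_1,Z_2,\dots$ be independent uniform points of $K$, and write $\lambda$ for volume. Schreiber [12] studied the set $\hat A_n$ of least volume that contains $Z_1,\dots,Z_n$ and belongs to a prescribed class $\mathcal A$. Under regularity assumptions on $\mathcal A$ he showed that the relative defect
$$D_n=\frac{\lambda(K)-\lambda(\hat A_n)}{\lambda(K)},$$
multiplied by $n$, converges in distribution to the value of an extremal problem with Poisson constraints. He pointed out that the rate $1/n$ is the same in all dimensions. The influence of the dimension and of the shape must therefore be sought in the limit variable.

We examine this influence for the location and scale class
$$\mathcal A=\{t+rK\mid t\in\mathbb R^k,\ r>0\}.$$
Kabluchko, Marynych and Molchanov [8] found the limit of the set of affine images of $K$ covering the sample. For the Euclidean ball the limit variable was studied by Henze and Klatt [7] and by Henze [6], who obtained an explicit density and identified it with the inradius of a Poisson zero cell. These results concern a fixed body in a fixed dimension, and the comparison of different shapes does not seem to have been considered. Every shape gives a model with $k+1$ parameters, so one might expect a defect of order $k/n$. It turns out that the defect can be as small as $\sqrt k/n$, but not of smaller order.

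Put the centroid of $K$ at $0$. Let $h_K$ be the support function and $S_K$ the surface area measure of $K$. Denote by $\mu$ the image of the normalized cone-volume measure $h_K\,dS_K/(k\lambda(K))$ under the map $u\mapsto u/h_K(u)$. Equivalently, $\mu$ is the law of the gradient at $Z$ of the gauge $\|\cdot\|_K$. Thus
$$h_K(v)=1\ \text{ on the support of }\mu,\qquad \int v\,\mu(dv)=0 .$$
Let $v_1,v_2,\dots$ be i.i.d. with law $\mu$, and let $y_1<y_2<\dots$ be an independent Poisson process of unit rate on $\mathbb R_+$. Define
$$T_K=\max_{t\in\mathbb R^k}\phi(t),\qquad \phi(t)=\min_{l\ge1}\,(y_l-\langle t,v_l\rangle).$$
Almost surely $\phi$ is locally a minimum of finitely many affine functions. It tends to $-\infty$ at infinity, because finitely many of the $v_l$ positively span $\mathbb R^k$. Hence the maximum exists. Its law is an affine invariant of $K$.

In the notation of [12], $T_K$ is $k\mathcal T$. The following statement is essentially known from [8] and [12]. We include a proof because the regularity condition of [12] can fail for nonsmooth $K$.

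**Proposition 1** *For every convex body $K$, the sequence $nD_n$ converges in distribution to $T_K$, and $nED_n\to ET_K$.*

For the cube $[-1,1]^k$ the measure $\mu$ is uniform on the vectors $\pm e_j$. The smallest heights $a_j^\pm$ attached to these vectors are independent exponential variables with mean $2k$, and $T_K=\min_j(a_j^++a_j^-)/2$. Therefore
$$P(T_K>s)=e^{-s}\Big(1+\frac sk\Big)^k,\qquad ET_K=\sum_{j=0}^k\frac{k!}{(k-j)!\,k^j}\sim\sqrt{\frac{\pi k}2}.\tag{1}$$
This is the mean waiting time for a repeated birthday in a year of $k$ days. Our main theorem says that in high dimensions no convex body has an appreciably smaller defect.

**Theorem 1** *Let $\mathcal K_k$ be the family of all convex bodies in $\mathbb R^k$. For every $x>0$,*
$$\lim_{k\to\infty}\ \inf_{K\in\mathcal K_k}P(T_K>x\sqrt k)=e^{-x^2/2}.$$
*Moreover,*
$$\lim_{k\to\infty}\ \inf_{K\in\mathcal K_k}\frac{ET_K}{\sqrt k}=\sqrt{\frac\pi2}.$$
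*Both limits are attained along the sequence of cubes.*

Neither symmetry nor smoothness is assumed. The opposite extremal problem is easier and is solved in Theorem 2. Together with the trivial bound $T_K\ge y_1$, the two theorems give

**Corollary 1** *There is an absolute constant $c>0$ such that for every $k$ and every $K\in\mathcal K_k$*
$$c\sqrt k\le\lim_{n\to\infty}nED_n\le k+1 .$$

Section 2 contains the proof of Theorem 1. In Section 3 we prove Proposition 1 and show that simplices give the largest defect. Section 4 gives a geometric interpretation and two open questions.

## 2 Proof of Theorem 1

Fix an arbitrary sequence of bodies $K=K_k\in\mathcal K_k$ and numbers $0<x<x'$. By (1) and Fatou's lemma, it suffices to prove
$$\liminf_{k\to\infty}P(T_K>x\sqrt k)\ge e^{-x'^2/2}.\tag{2}$$
By duality, a small value of $T_K$ produces a convex combination of the $v_l$ which vanishes and has small mean height. We show that such a combination nearly splits into pairs of almost opposite vectors, and then we count these pairs.

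Throughout, $k$ is large and "w.h.p." means with probability tending to $1$ as $k\to\infty$. Constants $C$ may depend on $x$ and $x'$ but not on $K$ or $k$. Maximizers are always selected by a fixed measurable rule. For the Brunn–Minkowski inequality, the first variation of volume and the inclusion $-K\subset kK$ we refer to [11].

We begin with a geometric estimate. It is a quantitative relative of the subspace concentration inequality $\mu(L)\le\dim L/k$ of Henk and Linke [5] and Böröczky and Henk [2].

**Lemma 1** *Let $k\ge3$ and let $N$ be a seminorm with $P(N(Z)>1/2)\le k^{-2}$. Let $L$ be a linear subspace of dimension $m<k$. Put $F=L^\perp$ and $U_0=\{z\in K\cap F\mid N(z)\le1\}$, and let $\lambda_F$ denote volume in translates of $F$. Then every compact convex $U\subset U_0$ with $\lambda_F(U)>0$ satisfies*
$$k\int(1-h_U)\,d\mu\le m+1+\log\frac{\lambda_F(U_0)}{\lambda_F(U)} .$$

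**Proof** Put $f(z)=\lambda_F(K\cap(z+F))$. Apply the Brunn–Minkowski inequality in each translate of $F$, and then Jensen's inequality. For $0<\theta<1$ this gives
$$\frac{\lambda((1-\theta)K+\theta U)}{\lambda(K)}\ge(1-\theta)^mE\Big(\frac{\lambda_F(U)}{f(Z)}\Big)^\theta\ge(1-\theta)^m\exp\Big(\theta E\log\frac{\lambda_F(U)}{f(Z)}\Big).$$
The derivative of the left side at $\theta=0$ is $k\int(h_U-1)\,d\mu$. Hence
$$k\int(1-h_U)\,d\mu\le m+E\log f(Z)-\log\lambda_F(U).$$
The function $f_1(z)=\lambda_F\{z'\in K\cap(z+F)\mid N(z'-z)\le1\}$ is log-concave on $K$. Thus $E\log f_1(Z)\le\log f_1(0)=\log\lambda_F(U_0)$, and it remains to show that $E\log(f/f_1)(Z)\le1$.

Let $G=\{z\in K\mid N(z)\le1/2\}$. For $z\in K$, the subset $(1-1/k)G+z/k$ of $K$ has volume greater than $k^{-2}\lambda(K)$, so it meets $G$. This shows that $N\le k$ on $K$. Contracting $K\cap(z+F)$ towards $z$ with ratio $1/(2k)$, we get $f/f_1\le(2k)^k$ on $K$.

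For $z\in G$ we also have $f_1(z)\ge\lambda_F(G\cap(z+F))$, so $E[\mathbf 1_G\,f/f_1]\le1$ by Fubini's theorem. Consequently
$$E\log\frac f{f_1}\le E\Big[\mathbf 1_G\Big(\frac f{f_1}-1\Big)\Big]+\frac{\log 2k}{k}\le\frac1{k^2}+\frac{\log 2k}k\le1.\qquad\square$$

By Borell's lemma, $(E|\xi|^p)^{1/p}\le Cp\,E|\xi|$ for every real log-concave variable $\xi$ and every $p\ge1$ (see Section 2.4 of [3]). For $v$ in the support of $\mu$, the variable $\langle Z,v\rangle$ is centred and at most $1$, so $E|\langle Z,v\rangle|\le2$. Put $p=\lceil\log k\rceil$ and
$$N_0(z)=\frac1{\log^2k}\Big(\int|\langle z,v\rangle|^p\mu(dv)\Big)^{1/p},\qquad U(L)=\{z\in K\cap L^\perp\mid N_0(z)\le1\}.$$
Then $P(N_0(Z)>1/2)\le(C/\log k)^p\le k^{-2}$. Lemma 1 and Markov's inequality yield, for every subspace $L$,
$$\mu\{v\mid h_{U(L)}(v)<1/2\}\le 2(\dim L+1)/k .\tag{3}$$
We write $z(v,L)$ for a maximizer of $\langle\cdot,v\rangle$ on $U(L)$.

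If $N_0(z)\le1$, then $\mu\{v\mid|\langle z,v\rangle|>\log^3k\}\le(\log k)^{-p}$, which decays faster than any power of $k$. A union bound gives the following rule.

**(IND)** *Suppose we are given polynomially many pairs $(z,l)$, where $l$ is a fixed index and $z$ is a random vector independent of $v_l$ with $N_0(z)\le1$. Then w.h.p. $|\langle z,v_l\rangle|\le\log^3k$ for all of them.*

We also need a Euclidean structure. It combines the ellipsoid of inertia with the ellipsoid of Lutwak, Yang and Zhang [9].

**Lemma 2** *After a linear transformation of $K$ we have $|v|\le1$ on the support of $\mu$, $E|Z|^2\le Ck$, and $\int\langle z,v\rangle^2\mu(dv)\le|z|^2/k$ for all $z$.*

**Proof** Let $\Gamma$ be the covariance matrix of $Z$. By Borell's lemma, $\langle\Gamma v,v\rangle\le C_0$ on the support of $\mu$, with $C_0$ absolute. Choose coordinates in which
$$k\int\langle z,v\rangle^2\mu(dv)+C_0\langle\Gamma^{-1}z,z\rangle=|z|^2 .$$
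The last assertion is then clear, and $E|Z|^2\le2C_0k$. Moreover $\Gamma\ge C_0\,\mathrm{Id}$, which gives $|v|\le1$. $\square$

From now on $K$ is in this position.

**Definition 1** *A relation is a finitely supported probability vector $w=(w_l)_{l\ge1}$ such that*
$$\sum_l w_lv_l=0,\qquad\sum_l l\,w_l\le(2x+1)\sqrt k .$$

At a maximizer of $\phi$, the origin is a convex combination of those $v_l$ for which the minimum defining $\phi$ is attained. Its coefficients satisfy $\sum w_ly_l=T_K$. By the law of large numbers, w.h.p. $l\le2y_l+\sqrt k$ for all $l$. Thus, w.h.p.,
$$T_K\le x\sqrt k\ \text{ implies that some relation satisfies }\ \sum_l w_ly_l\le x\sqrt k.\tag{4}$$
We write $w(I)=\sum_{l\in I}w_l$. Since $|\langle z,v_l\rangle|\le k$ for $z\in K$, every relation satisfies
$$\sum_{l>k^3}w_l|\langle z,v_l\rangle|\le 1/k\qquad(z\in K).\tag{5}$$

The next lemma shows that small coefficients carry little mass.

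**Lemma 3** *Fix $0<a\le1$. W.h.p. every relation satisfies $w(\{l\mid w_l\le k^{-a}\})\le Ck^{-a/8}$.*

**Proof** We use symmetrization by a second sample. Take i.i.d. vectors $\tilde v_j$ with law $\mu$ and independent fair signs $\varepsilon_j$. Realize $(v_l)$ as the subsequence of those $\tilde v_j$ with $\varepsilon_j=1$. W.h.p. the $l$-th selected index is at most $3l+\sqrt k$ for all $l$. Every relation then becomes a probability vector $\tilde w$, supported on $\{j\mid\varepsilon_j=1\}$, with $\sum\tilde w_j\tilde v_j=0$ and $\sum j\tilde w_j\le C\sqrt k$.

Put $\beta=a/8$, $m=\lfloor k^{1/2+\beta}\rfloor$ and $m_1=\lceil k^{1/2+5\beta}\rceil$. For $i\le m\le j$, let $L_{i,j}$ be the span of $\tilde v_1,\dots,\tilde v_j$ with $\tilde v_i$ omitted, and set
$$B_j=\{i\le m\mid h_{U(L_{i,j})}(\tilde v_i)<1/2\}.$$
The sets $B_j$ increase with $j$, and $E|B_j|\le2mj/k$ by (3). Apply Markov's inequality at the $O(\log k)$ values $j=m,2m,4m,\dots$ not exceeding $2k$. We find that w.h.p.
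$$|B_j|\le k^\beta mj/k\quad\text{for all }j\ge m,$$
the bound being trivial for $j\ge k$. In particular, $B=B_{m_1}$ has at most $2k^{7\beta}$ elements.

For $i\le m$ outside $B$, let $j_i$ be the largest $j\le k^3$ with $i\notin B_j$. Put
$$z_i=z(\tilde v_i,L_{i,j_i}),\qquad Y=\sum_{i\le m,\ i\notin B}\varepsilon_iz_i .$$
The $z_i$ do not depend on the signs. If $j\le m$ and $j\notin B$, then $\varepsilon_j\langle Y,\tilde v_j\rangle\ge1/2$. For all other $j\le m_1$ we have $\langle Y,\tilde v_j\rangle=0$.

For $m_1<j\le k^3$, only the indices $i$ with $j_i<j$ contribute to $\langle Y,\tilde v_j\rangle$, and they belong to $B_j$. Apply (IND) to all the vectors $z(\tilde v_i,L_{i,j'})$ with $m\le j'<j$. It shows that w.h.p. each contribution has absolute value at most $\log^3k$. Hoeffding's inequality for the signs then gives, w.h.p. for all these $j$,
$$|\langle Y,\tilde v_j\rangle|\le|B_j|^{1/2}\log^4k\le j\Big(\frac{k^\beta m}{km_1}\Big)^{1/2}\log^4k\le jk^{-1/2-\beta}.$$
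The final bound also holds for $j>k^3$, because $|\langle Y,\tilde v_j\rangle|\le mk$.

Taking the scalar product of $\sum\tilde w_j\tilde v_j=0$ with $Y$, we obtain
$$\frac12\sum_{j\le m,\ j\notin B}\tilde w_j\le k^{-1/2-\beta}\sum_jj\tilde w_j\le Ck^{-\beta}.$$
The indices $j>m$ also carry mass at most $Ck^{-\beta}$. Those $j\in B$ with $\tilde w_j\le k^{-8\beta}$ carry at most $2k^{-\beta}$. $\square$

We now locate the large coefficients. Put $\gamma=1/100$ and $M=\lfloor k^{1/2+\gamma}\rfloor$. Call distinct indices $b,b'\le M$ *linked* if $|\langle v_b,v_{b'}\rangle|>k^{-\gamma}$. Let $J$ be the set of indices linked to some other index, and put
$$\Lambda=\operatorname{span}\{v_l\mid l\in J\}.$$
By Lemma 2, the conditional probability given $v_b$ that $b$ is linked to $b'$ is at most $k^{2\gamma-1}$. Hence $E|J|\le k^{4\gamma}$, and the probability that some index has two links is at most $M^3k^{4\gamma-2}=o(1)$. So w.h.p. $J$ is a disjoint union of linked pairs, with no further links, and $|J|\le k^{1/20}$.

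A superscript $(l)$, or $(b,l)$, will mean that an object is computed after replacing $v_l$, or both $v_b$ and $v_l$, by $0$. The result is independent of the replaced vectors. Replacing a vector whose index is outside $J$ changes neither $J$ nor $\Lambda$. This lets us apply (IND) to a vector $z^{(l)}$ and use the conclusion for $z$ whenever $z=z^{(l)}$.

**Lemma 4** *There is a constant $c\in(0,1)$ such that w.h.p. every relation satisfies $w(J)\ge1-k^{-c}$.*

**Proof** Call a random set of indices *negligible* if, for some $c>0$, w.h.p. every relation gives it mass at most $k^{-c}$. By Lemma 3, it is enough to have such a bound simultaneously for the individual coefficients in the set.

Put $\sigma=k^{-\gamma/4}$ and $M'=\lfloor\sigma^{-1/10}\sqrt k\rfloor\le M$. The set $I_0=\{l>M'\}$ is negligible by Definition 1. We divide the indices $b\le M'$ outside $J$ into three classes.

The class $I_1$ consists of those with $|v_b|>\sigma$. For such $b$, taking the scalar product of the relation with $v_b$ gives
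$$\sigma^2w_b\le k^{-\gamma}+w(\{l>M\})\le Ck^{-\gamma}.$$
Hence $I_1$ is negligible.

Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues above $1/\sigma$. By Lemma 2, $\dim V\le C\sigma k$. Let $\pi$ be the orthogonal projection onto $V^\perp$, and put
$$N_1(z)=\frac1{\sqrt\sigma\log^2k}\Big(\int_{|v|\le\sigma}|\langle\pi z,v\rangle|^p\mu(dv)\Big)^{1/p}.$$
For $|v|\le\sigma$ we have $E\langle\pi Z,v\rangle^2\le\sigma$. By Borell's lemma, the seminorm $\max(N_0,N_1)$ therefore satisfies the assumption of Lemma 1. Define
$$U_1(L)=\{z\in U(L+V)\mid N_1(z)\le1\},\qquad\mathcal R(L)=\{v\mid h_{U_1(L)}(v)<1/2\}.$$
Lemma 1 gives $\mu(\mathcal R(L))\le C\sigma$ whenever $\dim L\le M$. Of the remaining indices, all of which have $|v_b|\le\sigma$, put those with $v_b\notin\mathcal R(\Lambda)$ in $I_2$ and the others in $I_3$.

For $b\in I_2$, let $z$ maximize $\langle\cdot,v_b\rangle$ on $U_1(\Lambda)$. This vector is orthogonal to $v_l$ for $l\in J$, and $z=z^{(l)}$ for $l\notin J\cup\{b\}$. By (IND), w.h.p. $|\langle z,v_l\rangle|\le\log^3k$ for all such $b$ and all such $l\le k^3$. Since $\pi z=z$, the same argument with $N_1$ improves the bound to $\sqrt\sigma\log^3k$ when $|v_l|\le\sigma$. Testing the relation against $z$ and using (5), we get
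$$w_b/2\le\big(\sqrt\sigma+w(I_0\cup I_1)\big)\log^3k+1/k .$$
Hence $I_2$ is negligible.

Finally, for $b\le M'$ let $L_b$ be the span of the $v_l$ with $l\in J^{(b)}\cup I_3^{(b)}$ and $l\ne b$. This subspace is independent of $v_b$. If $l\ne b$ belongs to $I_3^{(b)}$, then $v_l\in\mathcal R(\Lambda^{(b,l)})$, which has probability at most $C\sigma$. Thus $E\dim L_b\le k^{4\gamma}+C\sigma M'$, and by (3)
$$P\big(h_{U(L_b)}(v_b)<1/2\text{ for some }b\le M'\big)\le CM'(k^{4\gamma}+\sigma M')/k=o(1).$$
For $b\in I_3$, the vector $z=z(v_b,L_b)$ is orthogonal to all other $v_l$ with $l\in J\cup I_3$, and $z=z^{(l)}$ for $l\notin J\cup I_3$. By (IND) and (5), w.h.p.
$$w_b/2\le w(I_0\cup I_1\cup I_2)\log^3k+1/k\qquad(b\in I_3).$$
So $I_3$ is negligible as well. $\square$

With $c$ from Lemma 4, put $\epsilon=k^{-c/3}$, $\ell=\log^4k$ and $s=x'\sqrt k$.

**Definition 2** *The points $(v,y)$ and $(v',y')$ collide modulo a subspace $L$ if there are $\alpha,\alpha'\ge1/\ell$ with $\alpha+\alpha'=1$ such that*

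**(C1)** $\ |\langle z,\alpha v+\alpha'v'\rangle|\le\epsilon$ *for all* $z\in U(L)$,

**(C2)** $\ \alpha y+\alpha'y'\le s$.

A collision persists when $L$ is enlarged, and colliding points have heights at most $\ell s$.

**Lemma 5** *W.h.p., if $T_K\le x\sqrt k$, then for some $b<b'\le M$ the points $(v_b,y_b)$ and $(v_{b'},y_{b'})$ collide modulo $\Lambda^{(b,b')}$, and $\dim\Lambda^{(b,b')}\le k^{1/20}$.*

**Proof** For distinct $b,b'\le M$ write $U=U(\Lambda^{(b,b')})$. Consider the image of $U$ in the plane under $z\mapsto(\langle z,v_b\rangle,\langle z,v_{b'}\rangle)$. Choose $z',z''\in U$ whose images have the largest absolute determinant. If all determinants vanish, let $z'=z''$ have the longest image. By Cramer's rule, the image of every $z\in U$ is a combination of these two images with coefficients in $[-1,1]$.

Suppose that $b$ and $b'$ are linked and that no index has two links. Then $U$ is orthogonal to the other $v_l$ with $l\in J$. Moreover, $z'$ and $z''$ do not change when a vector $v_l$ with $l\notin J$ is replaced by $0$. Test a relation $w$ against $z'$ and $z''$. By (IND), (5) and Lemma 4, w.h.p. all linked pairs and all relations satisfy
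$$|\langle z,w_bv_b+w_{b'}v_{b'}\rangle|\le2(k^{-c}\log^3k+1/k)\le\epsilon^2\qquad(z\in U).\tag{6}$$

By (3), the expected number of linked pairs with $h_U(v_b)<1/2$ is at most $CM^2k^{4\gamma-1}k^{2\gamma-1}=o(1)$. Take in (6) the vector $z(v_b,\Lambda^{(b,b')})$, which is independent of $v_{b'}$. By (IND), w.h.p.
$$w_b/2\le w_{b'}\log^3k+\epsilon^2,$$
and the same holds with $b$ and $b'$ interchanged. So if $w_b+w_{b'}\ge\epsilon$, the normalized weights $\alpha=w_b/(w_b+w_{b'})$ and $\alpha'=1-\alpha$ are at least $1/\ell$ and satisfy (C1).

By Lemmas 3 and 4, the linked pairs with $w_b+w_{b'}\ge\epsilon$ carry mass $1-o(1)$. For the relation supplied by (4), one of them must therefore satisfy $\alpha y_b+\alpha'y_{b'}\le(1+o(1))x\sqrt k\le s$. $\square$

For a fixed subspace $L$, let $q(L)$ be the expected number of pairs $b<b'$, among all indices, which collide modulo $L$. It equals one half of the measure of the collision set under $\mu(dv)\,dy\,\mu(dv')\,dy'$. The constant in Theorem 1 comes from the following estimate.

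**Lemma 6** *Uniformly over subspaces $L$ with $\dim L\le k^{1/10}$:*

**(A1)** *for each $v$, the vectors $v'$ satisfying (C1) for some admissible $\alpha,\alpha'$ form a set of $\mu$-measure at most $k^{-4/5}$;*

**(A2)** $\ q(L)\le x'^2/2+o(1)$.

**Proof** Condition (C1) implies $h_{U(L+\mathbb Rv)}(v')\le\epsilon\ell<1/2$. So (A1) follows from (3).

To prove (A2) we first replace $U(L)$ by a more convenient body. Put $F=L^\perp$, $\eta=1/\log k$ and $\kappa=(1-\eta)k$. By Blaschke's selection theorem, some nonempty compact convex $Q\subset U(L)$ maximizes
$$\log\lambda_F(Q)-\kappa\int h_Q\,d\mu .$$
Comparison with $U(L)$ gives $\log(\lambda_F(U(L))/\lambda_F(Q))\le\kappa\int(1-h_Q)\,d\mu$. By Lemma 1, $\eta k\int(1-h_Q)\,d\mu\le\dim L+1$, and hence
$$\mu\{h_Q<1-\eta\}\le k^{-4/5}.$$
Comparison with a compact convex $Q'\subset Q$ gives
$$\log\frac{\lambda_F(Q)}{\lambda_F(Q')}\ge\kappa\int(h_Q-h_{Q'})\,d\mu.\tag{7}$$

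By (A1), the collisions involving a vector with $h_Q<1-\eta$ contribute at most $(\ell s)^2k^{-8/5}=o(1)$ to $q(L)$. Consider any other collision. The width $\omega(v)=h_Q(v)+h_Q(-v)$ is a seminorm, and we write $\hat v=v/\omega(v)$. By (C1), both $\alpha\omega(v)$ and $\alpha'\omega(v')$ lie within $\epsilon$ of
$$\theta=\alpha h_Q(v)+\alpha'h_Q(v')\in[1-\eta,1].$$
In particular $0<\omega(v),\omega(v')\le2\ell$. Also $\omega(\alpha v+\alpha'v')\le2\epsilon$, so $\theta\,\omega(\hat v+\hat v')\le4\epsilon$. By (C2), the heights lie in the triangle
$$\frac y{\omega(v)}+\frac{y'}{\omega(v')}\le\frac s{1-2\eta},$$
whose area is $(1+o(1))s^2\omega(v)\omega(v')/2$. Put $\delta=5\epsilon$ and
$$\nu(dv)=\kappa\,\omega(v)\mathbf 1\{0<\omega(v)\le2\ell\}\,\mu(dv),\qquad O=\{(v,v')\mid\omega(\hat v+\hat v')\le\delta\}.$$
We have shown that
$$q(L)\le o(1)+(1+o(1))\frac{x'^2}{4k}(\nu\times\nu)(O).$$
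It remains to prove that $(\nu\times\nu)(O)\le(2+o(1))k$.

Let $\bar z$ be the centroid of $Q$, and define
$$g(v)=h_Q(\hat v)-\langle\bar z,\hat v\rangle,\qquad d(v)=\nu\{u\mid(v,u)\in O\}.$$
Since $\mu$ is centred and $h_{Q-\bar z}\ge0$,
$$\int g\,d\nu\le\kappa\int h_{Q-\bar z}\,d\mu=\kappa\int h_Q\,d\mu\le k.\tag{8}$$
Fix $(v,v')\in O$ with $d(v),d(v')>0$, which holds almost everywhere on $O$. Under the uniform law on $Q$, the function $\xi(z)=h_Q(\hat v)-\langle z,\hat v\rangle$ has a log-concave density $f$ on $[0,1]$ with mean $g(v)$. Note that
$$1-g(v)=h_{Q-\bar z}(-\hat v)\le g(v')+\delta .$$

Put $a=\sqrt\delta$ and $Q'=Q\cap\{\xi\ge a\}$. If $(v',u)\in O$, then $\omega(\hat u-\hat v)\le2\delta$, so $h_Q(\hat u)-h_{Q'}(\hat u)\ge a-2\delta$. We may argue in the same way for $Q\cap\{\xi\le1-a\}$ and $(v,u)\in O$. Thus (7) yields
$$P(\xi\ge a)\le e^{-(a-2\delta)d(v')},\qquad P(\xi\le1-a)\le e^{-(a-2\delta)d(v)}.$$
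Set $A=\min(d(v'),a^{-1/2})$ and $A'=\min(d(v),a^{-1/2})$. It follows that there are $t_0\in[0,a]$ and $t_1\in[1-a,1]$ with $f(t_0)\ge(1-o(1))A$ and $f(t_1)\ge(1-o(1))A'$. Here and below the errors do not depend on $v,v'$. Log-concavity on $[t_0,t_1]$ gives
$$g(v)\ge(1-o(1))\int_0^1tA^{1-t}A'^{\,t}\,dt,\qquad 1-g(v)\ge(1-o(1))\int_0^1tA^{t}A'^{\,1-t}\,dt .$$
By the Cauchy–Schwarz inequality, $g(v)(1-g(v))\ge(1-o(1))AA'/4$. The inequality of arithmetic and geometric means now gives
$$1-o(1)\le\frac{g(v)}{A'}+\frac{1-g(v)}A\le\frac{g(v)}{d(v)}+\frac{g(v')+\delta}{d(v')}+2\sqrt a .$$
Integrate this over $O$. The total mass of $\nu$ is at most $2\ell k$, so (8) yields
$$(1-o(1))(\nu\times\nu)(O)\le2k+2\delta\ell k=(2+o(1))k.\qquad\square$$

To finish, we replace the random subspaces of Lemma 5 by a fixed one. Start with $L_0=\{0\}$. As long as some $L$ with $\dim L\le k^{1/20}$ satisfies
$$q(L_0+L)>q(L_0)+k^{-1/40},$$
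replace $L_0$ by $L_0+L$. By (A2) this stops after at most $Ck^{1/40}$ steps, with $\dim L_0\le Ck^{3/40}\le k^{1/10}$.

For every fixed $L$ with $\dim L\le k^{1/20}$, the expected number of pairs colliding modulo $L$ but not modulo $L_0$ is now at most $k^{-1/40}$. The subspace $\Lambda^{(b,b')}$ is independent of $v_b$, $v_{b'}$ and all the heights, and its law is the same for all $b<b'\le M$. Averaging the last bound over this law and using Lemma 5, we obtain
$$P(T_K>x\sqrt k)\ge P(\text{no pair collides modulo }L_0)-o(1).$$

Condition on the heights. Let $n_0$ be the number of heights not exceeding $\ell s$, and let $\bar q$ be the conditional mean number of collisions modulo $L_0$. The collision event $H$ of a pair is independent of the family of collision events of pairs disjoint from it. By Theorem 1 of Arratia, Goldstein and Gordon [1], the conditional probability of no collision differs from $e^{-\bar q}$ by at most
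$$\sum P(H)P(H')+\sum_{H\ne H'}P(H\cap H'),$$
where both sums run over pairs having an index in common. By (A1) this is at most $4\bar qn_0k^{-4/5}$.

W.h.p. $n_0\le2\ell s$, and $E\bar q=q(L_0)$ is bounded. Jensen's inequality and (A2) therefore give
$$P(\text{no pair collides modulo }L_0)\ge e^{-q(L_0)}-o(1)\ge e^{-x'^2/2}-o(1).$$
This proves (2), and with it Theorem 1. $\square$

## 3 The simplices

In this section $k$ is fixed. For a simplex, $\mu$ is uniform on $k+1$ vectors with sum zero. Then $T_K$ is the average of $k+1$ independent exponential variables with mean $k+1$, so it has the Gamma law with shape $k+1$ and unit scale.

**Theorem 2** *For every $K\in\mathcal K_k$, the variable $T_K$ is stochastically dominated by the Gamma law with shape $k+1$ and unit scale. Moreover, $ET_K=k+1$ if and only if $K$ is a simplex.*

Let $R_n$ be the homothety ratio of $\hat A_n$, so that $D_n=1-R_n^k$. The next lemma uses the concavity argument behind the Rogers–Shephard inequality and its higher-order version, see Chakerian [4] and Schneider [10].

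**Lemma 7** *For $n\ge2$, the variable $1-R_n$ is stochastically dominated by the Beta law with parameters $k+1$ and $k(n-1)$.*

**Proof** For $u=(u_2,\dots,u_n)\in\mathbb R^{k(n-1)}$, let $\rho(u)$ be the least ratio of a homothet of $K$ containing $0,u_2,\dots,u_n$. This is a gauge, and $R_n=\rho(Z_2-Z_1,\dots,Z_n-Z_1)$. The vector of differences has density proportional to
$$G(u)=\lambda\Big(K\cap\bigcap_i(K-u_i)\Big).$$
The function $G^{1/k}$ is concave on $\{\rho\le1\}$ and vanishes outside this set. So for $\rho(u)=1$ the ratio $G(ru)/(1-r)^k$ is nondecreasing in $r\in[0,1)$. In polar coordinates, the density of $R_n$ is therefore $r^{k(n-1)-1}(1-r)^k$ times a nondecreasing function. $\square$

**Proof of Proposition 1** The variable $nk(1-R_n)$ is the maximum of the concave function
$$\phi_n(t)=nk\Big(1-\max_{i\le n}\Big\|Z_i+\frac t{nk}\Big\|_K\Big).$$
Take finitely many $t_j\in\mathbb R^k$ and $s_j\in\mathbb R$, and put $\psi(u)=\max_j(s_jh_K(u)+\langle t_j,u\rangle)_+$. We have $\phi_n(t_j)\ge s_j$ for all $j$ exactly when the sample lies in
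$$\{z\mid\langle z,u\rangle\le h_K(u)-\psi(u)/(nk)\ \text{ for all }u\}.$$
By Aleksandrov's variational lemma (Section 7.5 of [11]), this set has relative volume $1-n^{-1}\int\psi\,d\mu+o(n^{-1})$. So the probability of the event tends to
$$\exp\Big(-\int\psi\,d\mu\Big)=P(\phi(t_j)\ge s_j\text{ for all }j).$$
The $\phi_n$ have a common Lipschitz constant, hence they converge in distribution to $\phi$ in the topology of locally uniform convergence. They are concave and $\phi$ tends to $-\infty$ at infinity, so the maxima converge too. Thus $nk(1-R_n)$, and with it $nD_n$, converges in distribution to $T_K$. By Lemma 7 these sequences are bounded in $L^2$, so the means converge. $\square$

**Proof of Theorem 2** The domination follows from Lemma 7 as $n\to\infty$. Suppose that $ET_K=k+1$. Then $T=T_K$ has the Gamma law, and consequently $E(1-s/T)_+^k=e^{-s}$ for $s\ge0$.

Consider the polytopes $\mathcal Z_s=\{\phi\ge s\}$ and write $\mathcal Z=\mathcal Z_0$. We have $t\in\mathcal Z_s$ if and only if $t+sK\subset\mathcal Z$. Given $t\in\mathcal Z$, the points $(v_l,y_l-\langle t,v_l\rangle)$ form a Poisson process on $\{y\ge\max(0,-\langle t,v\rangle)\}$. This is also the law of the original process given $-t\in\mathcal Z$. The two conditioning events have equal probability, because $\mu$ is centred. Therefore
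$$E\frac{\mathbf 1\{t\in\mathcal Z_s\}}{\lambda(\mathcal Z)}=E\frac{\mathbf 1\{-t\in\mathcal Z,\ sK\subset\mathcal Z\}}{\lambda(\mathcal Z)} .$$
Integration over $t$ gives $E[\lambda(\mathcal Z_s)/\lambda(\mathcal Z)]=P(y_1\ge s)=e^{-s}$.

If $t^*$ maximizes $\phi$ and $s<T$, then
$$\mathcal Z_s\supset(1-s/T)\mathcal Z+(s/T)t^*.$$
The two expectations just computed agree, so almost surely this inclusion is an equality for all rational $s\in(0,T)$. Suppose that the $l$-th constraint defines a facet of $\mathcal Z$. Then $h_{\mathcal Z_s}(v_l)=y_l-s$ for small $s$, and the equality forces $y_l=T+\langle t^*,v_l\rangle$. Any $k+2$ heights have a joint density, so almost surely at most $k+1$ such equations hold. Thus $\mathcal Z$ almost surely has at most $k+1$ facets.

If $K$ is not a simplex, the support of $S_K$ contains $k+2$ distinct unit vectors. With positive probability, exactly $k+2$ of the hyperplanes $\langle t,v_l\rangle=y_l$ meet the ball of radius $2$ about $0$, and they are as close as we please to the tangent hyperplanes of the unit sphere at these vectors. Each of them then carries a facet of $\mathcal Z$, a contradiction. $\square$

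## 4 Concluding remarks

When $K=-K$, the polytope $\mathcal Z$ is the zero cell of a stationary Poisson hyperplane tessellation with directional distribution proportional to $S_K$, normalized so that on average one hyperplane meets $K$. The variable $T_K$ is the inradius of this cell in the norm of $K$. By Minkowski's existence theorem, every nondegenerate stationary Poisson hyperplane tessellation arises in this way. Theorem 1 thus shows that tessellations with exactly $k$ directions asymptotically minimize the mean of this relative inradius.

Two questions remain open. We have not proved that the cube minimizes $ET_K$ in each fixed dimension. Also, our lower bound lets $n\to\infty$ first, whereas the upper bound of Lemma 7 holds for all $n\ge2$. It would be interesting to know whether $E(1-R_n)\ge c/(n\sqrt k)$ for all $n$, $k$ and $K$.

## References

[1] R. ARRATIA, L. GOLDSTEIN AND L. GORDON, Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, **17** (1989), pp. 9-25.

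[2] K. J. BÖRÖCZKY AND M. HENK, Cone-volume measure of general centered convex bodies. *Adv. Math.*, **286** (2016), pp. 703-721.

[3] S. BRAZITIKOS, A. GIANNOPOULOS, P. VALETTAS AND B.-H. VRITSIOU, *Geometry of Isotropic Convex Bodies*. Amer. Math. Soc., Providence, 2014.

[4] G. D. CHAKERIAN, Inequalities for the difference body of a convex body. *Proc. Amer. Math. Soc.*, **18** (1967), pp. 879-884.

[5] M. HENK AND E. LINKE, Cone-volume measures of polytopes. *Adv. Math.*, **253** (2014), pp. 50-62.

[6] N. HENZE, Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls. arXiv:2611.23402 (2026).

[7] N. HENZE AND M. KLATT, Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples. arXiv:2611.09726 (2026).

[8] Z. KABLUCHKO, A. MARYNYCH AND I. MOLCHANOV, Generalised convexity with respect to families of affine maps. arXiv:2202.07887 (2022).

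[9] E. LUTWAK, D. YANG AND G. ZHANG, A new ellipsoid associated with convex bodies. *Duke Math. J.*, **104** (2000), pp. 375-390.

[10] R. SCHNEIDER, Eine Verallgemeinerung des Differenzenkörpers. *Monatsh. Math.*, **74** (1970), pp. 258-272.

[11] R. SCHNEIDER, *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[12] T. SCHREIBER, The maximum likelihood estimation of uniform distribution support. Preprint, Toruń, 2000.
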